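# Slow Drift Can Break the Adaptive PI Passivity-Based Controller of a Fuel-Cell System: An Example for All Gains and a Sharp Local Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beltrán et al. regulate the output voltage of a fuel cell and boost converter with a PI passivity-based controller that estimates the polarization curve online. Their motivation is that the curve drifts, but their analysis holds it constant. We study how far the result extends to a drifting curve. We use the averaged, noise-free model with constant load and setpoint, started with exact estimates at a low-current equilibrium below maximum power.

Regulation survives small, slow drifts whose rate has a small $\mathcal L_2$ norm, and $\mathcal L_2$ cannot be replaced by any $\mathcal L_m$ with $m>2$. Indeed, for all positive gains we construct an arbitrarily small and slow drift under which the current reference ceases to exist in finite time. Under an explicit condition on the gains, similar drifts cause voltage errors of a fixed size.

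We then consider all causal designs that keep the state near the operating point and estimate the exponent of the curve better than its prior bound. To leading order, the product of their worst-case voltage and exponent errors is at least $\nu/\Gamma$, where $\nu$ bounds the drift rate. The constant $\Gamma$ is explicit, and it is sharp in the limit of small drifts and errors.

## I. Introduction

A fuel cell (FC) supplies a regulated DC bus through a power converter. The current that the converter must draw depends on the polarization curve of the cell, that is, on its static relation between voltage and current. This curve moves with temperature and humidity, so it is natural to estimate it during operation.

For a FC with a boost converter, a proportional-integral passivity-based controller (PI-PBC) in the line of [4] is given in [2], with the curve identified offline. Online estimators of the curve are developed in [3], where tracking slow parameter variations is presented as one of their benefits. The two ideas are combined in [1]. There the PI-PBC is shown to converge exponentially for all positive gains when the parameters are known. A stability result for the adaptive loop is also stated [1, Prop. 2], for constant parameters and under an excitation assumption.

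Earlier work gives reasons for caution. Closed-loop data may describe the feedback law instead of the plant [5], and poorly excited adaptive loops may burst [6]. The closest precedent is the work of Tsakalis [7], [8], who constructs bursts and worst-case lower bounds for a wide class of estimators under perturbations. The pattern of our Proposition 3, which first misleads the estimate and then releases a burst, comes from that literature. Uncertainty principles for identifying slowly varying linear systems appear in [9].

In this work we ask how far [1] extends to the drift that motivates it. When the output is regulated, drift moves the measured point along the constant-power load line, so the estimator learns the slope of that line. A cell with this slope would be exactly at maximum power, where the computation of the reference is singular.

We prove that the loop can be driven all the way to this singularity for every choice of gains, although it may lose stability on the way. The key observation is that the inverse of the map from drift to current reference is the known-parameter loop of [1], which monotonicity makes stable for all gains. We then determine, locally and to leading order, the voltage error that any design must accept in order to track the true curve. To our knowledge these results are new.

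Section II describes the system and proves two lemmas. Section III contains the main results. Section IV evaluates some of the formulas with the data of [1], and Section V concludes.

**Notation.** $|\cdot|$ is the maximum norm, and $\|\cdot\|_m$ is the norm of $\mathcal L_m[0,\infty)$. The letter $c$ denotes positive constants that may change between occurrences. These constants, and those in $O(\cdot)$, do not depend on time. The prefix $\delta$ marks linearized variables, and $\sigma$ is the Laplace variable.

## II. System description and control

The averaged model of [1] is

$$
C_{fc}\dot x_1=i_{fc}-x_2,\qquad L\dot x_2=x_1-rx_2-ux_3,\qquad C\dot x_3=ux_2-Gx_3, \tag{1}
$$

$$
E-x_1=a\,i_{fc}^{\,b}. \tag{2}
$$

Here $x_1$ and $i_{fc}$ are the FC voltage and current, $x_2$ is the inductor current, $x_3$ is the output voltage, and $1-u$ is the duty cycle. The signals $x$ and $i_{fc}$ are measured. All parameters are positive. We write $E,r,G,a,b$ for $E_{oc},\theta_{r1},\theta_{r2},\theta_{s1},\theta_{s2}$ of [1]. Only $a$ and $b$ will vary.

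### A. Assignable equilibrium points

Fix a setpoint $x_3^\star>0$, and let $P:=G(x_3^\star)^2$ and $\tilde x_3:=x_3-x_3^\star$. An equilibrium with $\tilde x_3=0$ and current $s$ has the form

$$
\bar x(s):=(h(s),s,x_3^\star),\qquad h(s):=P/s+rs,
$$

where $s$ is a root of

$$
p(s;a,b):=rs^2+P-s(E-as^b).
$$

The graph of $h$ is the load line. In the logarithmic coordinates in which (2) has slope $b$, the load line has slope

$$
B(s):=\frac{d\ln(E-h(s))}{d\ln s}=\frac{P/s-rs}{E-h(s)}. \tag{3}
$$

**Fact 1.** A root $s>0$ of $p(\cdot;a,b)$ is the smaller of two distinct roots if and only if $b<B(s)$. It is a double root, meaning that $P$ is the maximum deliverable power, if and only if $b=B(s)$. Moreover, $B$ is strictly decreasing on the interval $S:=\{s>0: rs^2<P,\ h(s)<E\}$.

*Proof.* We have $p''>0$, $p(0)>0$ and $p(s)\to\infty$ as $s\to\infty$. At a root, $as^b=E-h(s)$, so

$$
p'(s)=2rs-E+(b+1)as^b=(E-h(s))(b-B(s)).
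$$

On $S$, the numerator in (3) is positive and decreasing, while the denominator is positive and increasing. ∎

The following assumption holds throughout.

**Assumption 1.** For the nominal cell $(a_0,b_0)$, the function $p$ has a root $s_0>0$ with $b_0<B_0:=B(s_0)$ and $u_0:=Gx_3^\star/s_0<1$.

Let $x^0:=\bar x(s_0)$. We rewrite (2) as

$$
\ln(E-x_1)=\ell+b\zeta,\qquad \zeta:=\ln(i_{fc}/s_0),\qquad \ell:=\ln a+b\ln s_0. \tag{4}
$$

Put $\theta:=(\ell,b)$, with nominal value $\theta_0=(\ell_0,b_0)$. The smaller root $s(\theta)$ of $p$ is smooth near $\theta_0$. The class $\mathcal D(\rho,\nu)$ of *drifts* consists of the Lipschitz functions $\theta(t)$ with

$$
\theta(0)=\theta_0,\qquad |\theta(t)-\theta_0|\le\rho,\qquad |\dot\theta(t)|\le\nu .
$$

Define the incremental resistances $R_f:=b_0(E-h(s_0))/s_0$ and $R_h:=-h'(s_0)=R_fB_0/b_0$, and let $\tau:=R_fC_{fc}$. Since $R_h>R_f$, there are $\sigma_+,\sigma_->0$ such that

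$$
(R_h-L\sigma)(1+\tau\sigma)-R_f=L\tau N(\sigma),\qquad N(\sigma):=(\sigma_+-\sigma)(\sigma+\sigma_-).
$$

**Fact 2.** The linearization of the nominal plant at $(x^0,u_0)$ satisfies

$$
L\tau s_0N(\sigma)\,\delta i_{fc}=x_3^\star(C\sigma+2G)\,\delta x_3. \tag{5}
$$

If $D$ is its monic characteristic polynomial, then

$$
\frac{\delta i_{fc}}{\delta u}=-\frac{x_3^\star(\sigma+2G/C)}{L\tau D(\sigma)},\qquad \frac{\delta x_3}{\delta u}=-\frac{s_0N(\sigma)}{CD(\sigma)}. \tag{6}
$$

*Proof.* Equation (2) and the first equation of (1) give $\delta x_1=-R_f\delta i_{fc}$ and $\delta x_2=(1+\tau\sigma)\delta i_{fc}$. The other two equations give

$$
(L\sigma+r)\delta x_2=\delta x_1-u_0\delta x_3-x_3^\star\delta u,\qquad (C\sigma+G)\delta x_3=u_0\delta x_2+s_0\delta u .
$$

Use $u_0s_0=Gx_3^\star$ and $R_h=P/s_0^2-r$. Eliminating $\delta u$ yields (5), and eliminating $\delta x_3$ yields the first formula in (6). The second follows from these two. ∎

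### B. The adaptive PI-PBC

Let $\beta$ be the estimate of $b$. For positive gains $K_P,K_I,\lambda,\gamma$, the controller of [1] is

$$
\dot x_c=y:=\hat s\,x_3-x_3^\star x_2,\qquad u=-K_Py-K_Ix_c, \tag{7}
$$

$$
\dot q_1=Y:=\lambda[\ln(E-x_1)-q_1],\qquad \dot q_2=\phi:=\lambda[\ln i_{fc}-q_2], \tag{8}
$$

$$
\dot\beta=\gamma\phi(Y-\beta\phi). \tag{9}
$$

The current reference $\hat s$ is the smallest positive solution of

$$
p(\hat s;\hat a,\beta)=0,\qquad \hat a:=(E-x_1)\,i_{fc}^{-\beta}. \tag{10}
$$

This is the branch that continues $s_0$.

The design in [1] also estimates $r$ and $G$. The errors of those estimates obey homogeneous linear equations whatever the cell does [1, proof of Prop. 1]. We initialize them at zero, where they remain.

Let $z:=(x,x_c,q_1,q_2)$. We denote by $\Sigma$ the system (1), (2), (7), (8), (10), with state $z$ and parameters $\theta$ and $\beta$. Define

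$$
\bar z(s):=\Big(\bar x(s),\,-\frac{Gx_3^\star}{K_Is},\,\ln(E-h(s)),\,\ln s\Big),\qquad z_0:=\bar z(s_0).
$$

By Fact 1, $\bar z(s(\theta))$ is an equilibrium of $\Sigma$ for every $\beta\in(0,B(s(\theta)))$, and $\Sigma$ is smooth near it. The adaptive loop, which is $\Sigma$ together with (9), therefore has a segment of equilibria, and robustness to drift does not follow from total stability theorems.

Unless stated otherwise, solutions start at rest with exact estimates: $z(0)=z_0$ and $\beta(0)=b_0$.

### C. The inverse loop

We now prescribe the reference $\hat s=s(t)\in S$ and ask which drift produces it. Solving (10) for the cell current gives

$$
i_{fc}=s\Big(\frac{E-x_1}{E-h(s)}\Big)^{1/\beta}. \tag{11}
$$

The *inverse loop* $\Sigma'$ consists of (1), (7), (8) and (11), with $\hat s=s$. Its parameters are $s$ and $\beta$, and $\bar z(s)$ is an equilibrium.

**Lemma 1.**

(a) For all $s\in S$, all $\beta>0$ and all positive gains, the Jacobian of $\Sigma'$ at $\bar z(s)$ is Hurwitz.

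(b) A solution of $\Sigma'$ and (9) with $0<\beta\le B(s)$ also solves the adaptive loop for

$$
b\equiv b_0,\qquad \ell=\Lambda(z,s,\beta):=\ln(E-x_1)-b_0\ln(i_{fc}/s_0),
$$

where $i_{fc}$ is given by (11).

*Proof.* (a) Equation (11) is a decreasing polarization curve through the target point, so the Lyapunov function of [1, Lemma 2] applies. Let

$$
V:=\tfrac12\big(C_{fc}\delta x_1^2+L\delta x_2^2+C\delta x_3^2+K_I\delta x_c^2\big).
$$

Along the linearization,

$$
\dot V=-\frac{s}{\beta(E-h(s))}\delta x_1^2-r\delta x_2^2-G\delta x_3^2-K_P\delta y^2 .
$$

If $\delta x\equiv0$, then $\delta u\equiv0$ and hence $\delta x_c\equiv0$. By LaSalle's principle, the $(x,x_c)$ block is Hurwitz. The filters add the eigenvalue $-\lambda$ twice.

(b) The definition of $\Lambda$ is (4). By (11), $s$ solves (10), and by Fact 1 it is the smallest solution. ∎

At $\theta=\theta_0$ and $\beta=b_0$, equation (10) gives $\hat s\equiv s_0$. Then $\Sigma$ coincides with $\Sigma'$, so its Jacobian is Hurwitz as well.

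The next lemma covers both systems. Write either one as $\dot z=f(z,w,\beta)$, where $w=\theta$ for $\Sigma$, and $w=s$ with $s(w):=w$ for $\Sigma'$. Let $A(w,\beta)$ be its Jacobian at $\bar z(s(w))$, and let $e:=z-\bar z(s(w))$.

**Lemma 2.** Let $W$ be compact, and let $J$ be a compact interval with $b_0$ in its interior. Suppose that, for all $(w,\beta)\in W\times J$, $f$ is smooth near $(\bar z(s(w)),w,\beta)$ and $A(w,\beta)$ is Hurwitz. Couple the system with (9), where $\gamma\ge0$. Let $w(t)\in W$ be Lipschitz, with $s(w(0))=s_0$ and $\|\dot w\|_\infty$ small enough. Then the solution exists as long as $\beta\in J$, and during that time the following hold.

(a) $e=O(\|\dot w\|_\infty)$, $\ \int_0^t|e|^2=O(\int_0^t|\dot w|^2)$, and $\dot\beta=O(|e|^2)$.

(b) If $w(t)=\bar w(\varepsilon t)$ with $\bar w$ a fixed $C^2$ periodic function, then, with $s=s(w(t))$,

$$
\dot\beta=\gamma\Big(\frac{d\ln s}{dt}\Big)^2\big(B(s)-\beta\big)+O(\varepsilon^3+\varepsilon^2e^{-ct}). \tag{12}
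$$

*Proof.* (a) We use the standard argument for slowly varying systems [10, Sec. 9.6]. Put $F(e,w,\beta):=f(\bar z(s(w))+e,w,\beta)$, so that

$$
\dot e=F(e,w,\beta)-\frac{d}{dt}\bar z(s(w)),\qquad F(0,w,\beta)=0. \tag{13}
$$

Since $Y$ and $\phi$ are components of $F$, both are $O(|e|)$. Thus $\dot\beta=O(|e|^2)$.

Let $M(w,\beta)$ solve $A^\top M+MA=-I$. It is smooth and uniformly positive definite on $W\times J$. For small $e$,

$$
\frac{d}{dt}(e^\top Me)\le-e^\top e+O(|e|^3+|e||\dot w|)\le-\tfrac12e^\top e+O(|\dot w|^2).
$$

As $e(0)=0$, comparison shows that $e$ stays small and gives the first bound. Integration gives the second.

(b) Now $e,\dot e,\dot w=O(\varepsilon)$ and $\dot\beta,\ddot w=O(\varepsilon^2)$. By (13), $F_w$ and $F_\beta$ are $O(|e|)$, and $F_e=A+O(|e|)$. Differentiating (13) therefore gives

$$
\ddot e=A\dot e+O(\varepsilon^2).
$$

The function $\dot e^\top M\dot e$ then yields $\dot e=O(\varepsilon^2+\varepsilon e^{-ct})$. Finally, (3) and (8) give

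$$
Y=B(s)\frac{d\ln s}{dt}+\dot e_5,\qquad \phi=\frac{d\ln s}{dt}+\dot e_6 .
$$

Substitution into (9) proves (12). ∎

## III. Main result

### A. Estimation under slow drift

In (12) the estimate is attracted to $B(s)$, not to the true exponent. The first proposition shows that a small square-integrable drift rate barely moves the estimate. In contrast, slow periodic drift pushes it out of any fixed interval on which the loop is stable.

**Proposition 1.** Let $J=[\beta_1,\beta_2]\subset(0,B_0)$ contain $b_0$ in its interior, and suppose that the Jacobian $A(\theta_0,\beta)$ of $\Sigma$ is Hurwitz on $J$. Such intervals exist for all positive gains. There is $\rho>0$ with the following properties.

(i) If $\theta\in\mathcal D(\rho,\rho)$ and $\|\dot\theta\|_2\le\rho$, then the adaptive loop has a bounded solution on $[0,\infty)$. Moreover, $x_3\to x_3^\star$ and $\sup_t|\beta-b_0|=O(\|\dot\theta\|_2^2)$.

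(ii) Let $\vartheta$ be $C^2$ and periodic, with $\vartheta(0)=\theta_0$, $|\vartheta-\theta_0|\le\rho$, and $s(\vartheta)$ not constant. If $\theta(t)=\vartheta(\varepsilon t)$ with $\varepsilon$ small enough, then $\beta$ reaches $\beta_2$ at a time of exact order $\varepsilon^{-2}$. Until then, $\tilde x_3=O(\varepsilon)$.

*Proof.* Such $J$ exist because $A(\theta_0,b_0)$ is Hurwitz. By continuity, there is a closed ball $W$ around $\theta_0$ such that Lemma 2 applies and $B(s(\theta))-\beta\ge c$ on $W\times J$.

(i) By Lemma 2(a), the total variation of $\beta$ is $O(\|\dot\theta\|_2^2)$. For small $\rho$, $\beta$ therefore never leaves $J$. Since $e\in\mathcal L_2$ and $\dot e$ is bounded, $e\to0$.

(ii) By periodicity, $\int_0^t(d\ln s/dt)^2=c\varepsilon^2t+O(\varepsilon)$ with $c>0$. Hence, for small $\varepsilon$, (12) gives

$$
\beta(t)-b_0\ge c\varepsilon^2t-O(\varepsilon)
$$

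while $\beta\in J$. So $\beta$ leaves $J$ through $\beta_2$ within time $O(\varepsilon^{-2})$. It needs time at least $c\varepsilon^{-2}$, because $\dot\beta=O(\varepsilon^2)$. The bound on $\tilde x_3$ is Lemma 2(a). ∎

### B. Two failures of the adaptive PI-PBC

Proposition 1 says nothing once $A(\theta_0,\beta)$ ceases to be Hurwitz. The inverse loop has no such restriction, and it shows that $\mathcal L_2$ in part (i) is optimal.

**Proposition 2 (Loss of the reference).** Fix any positive gains, $m\in(2,\infty)$ and $\eta>0$. There are a drift

$$
\theta\in\mathcal D(\eta,\eta),\qquad \|\dot\theta\|_m\le\eta,\qquad b\equiv b_0, \tag{14}
$$

and a finite time $t_1$ with the following property. The solution of the adaptive loop exists on $[0,t_1]$ and satisfies $|x-x^0|\le\eta$ there. Immediately after $t_1$, equation (10) has no positive solution, whichever bounded input is then applied.

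*Proof.* *Step 1: reaching the singularity.* Choose $\alpha>0$ so small that $W:=[s_0e^{-\alpha},s_0e^\alpha]\subset S$ and $B_{\min}>b_0$, where $B_{\min}$ and $B_{\max}$ are the extreme values of $B$ on $W$. Drive $\Sigma'$ and (9) with

$$
s(t)=s_0\exp(\alpha\sin\varepsilon t). \tag{15}
$$

By Lemma 1(a), Lemma 2 applies with $J=[b_0/2,B_{\max}+1]$. Thus

$$
\dot\beta=\gamma\alpha^2\varepsilon^2\cos^2(\varepsilon t)\,(B(s)-\beta)+O(\varepsilon^3+\varepsilon^2e^{-ct}). \tag{16}
$$

Since $B$ is strictly decreasing, the number

$$
c_\alpha:=\gamma\alpha^2\int_0^{2\pi}\cos^2v\,\big[B(s_0e^{\alpha\sin v})-B_{\min}\big]\,dv
$$

is positive. Fix $T$ with $c_\alpha T>2\pi B_{\max}$.

While $\beta<B(s)$ and $t\le T/\varepsilon^2$, the main term of (16) is nonnegative and the remainder integrates to $O(\varepsilon)$. Hence $\beta$ stays in $J$ for small $\varepsilon$.

Suppose that $\beta<B(s)$ on all of $[0,T/\varepsilon^2]$. During a full period of (15), $\beta$ varies by $O(\varepsilon)$ and $B(s)$ attains $B_{\min}$. So $\beta\le B_{\min}+O(\varepsilon)$ throughout that period, and the main term integrates over it to at least $c_\alpha\varepsilon-O(\varepsilon^2)$. Summing over $\lfloor T/(2\pi\varepsilon)\rfloor$ periods gives

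$$
\beta\ge b_0+\frac{c_\alpha T}{2\pi}-O(\varepsilon)>B_{\max},
$$

a contradiction. There is therefore a first time $t_1\le T/\varepsilon^2$ at which $\beta=B(s)$.

*Step 2: the drift.* On $[0,t_1]$ put $\ell:=\Lambda(z,s,\beta)$. Continue $\ell$ with slope $\dot\ell(t_1^-)+\varepsilon$ for one time unit, and keep it constant afterwards. By Lemma 1(b), the trajectory of Step 1 solves the adaptive loop on $[0,t_1]$. It is the only solution, because the root of (10) is simple before $t_1$.

We have $e=O(\varepsilon)$ and

$$
\Lambda(\bar z(s),s,\beta)=\ln(E-h(s))-b_0\ln(s/s_0).
$$

Hence $\ell(0)=\ell_0$, and both $|\ell-\ell_0|$ and $|x-x^0|$ become arbitrarily small if first $\alpha$ and then $\varepsilon$ are taken small. The input also stays near $u_0\in(0,1)$.

Since $\dot z,\dot s,\dot\beta=O(\varepsilon)$, we have $\dot\ell=O(\varepsilon)$. The drift lasts for time $O(\varepsilon^{-2})$, so $\|\dot\ell\|_m^m=O(\varepsilon^{m-2})$. This gives (14).

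*Step 3: the root disappears.* Let $\mu:=\min_{v>0}p(v;\hat a,\beta)$. Equation (10) is solvable exactly when $\mu\le0$. By (4),

$$
\ln\hat a=\ln(E-x_1)-\beta\ln s_0-\frac{\beta}{b_0}\big[\ln(E-x_1)-\ell\big].
$$

The minimizer $v_*$ is nondegenerate. So $\mu$ is a smooth function of $(x_1,\beta,\ell)$, and

$$
\frac{\partial\mu}{\partial\ell}=\frac{\beta}{b_0}\,\hat a\,v_*^{\beta+1}>0.
$$

We have $\mu\le0$ before $t_1$, and $\mu(t_1)=0$ by Fact 1. Hence $\dot\mu(t_1^-)\ge0$.

On any continuation, $x_1$ and $\beta$ are $C^1$, since their derivatives are continuous in $(z,\beta,\ell)$ and do not involve $u$. Therefore

$$
\dot\mu(t_1^+)=\dot\mu(t_1^-)+\varepsilon\,\frac{\partial\mu}{\partial\ell}>0,
$$

and $\mu>0$ immediately after $t_1$. ∎

The true cell keeps almost all of its power reserve in this example, while the estimated cell runs out. One could add a rule for the case in which (10) has no solution. The next result shows that such a rule does not in general protect the voltage.

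**Proposition 3 (Voltage bursts).** Suppose that

$$
\frac{K_I}{K_P}+\frac GC>\frac1\tau+\frac rL+K_P\Big(\frac{(x_3^\star)^2}{L}+\frac{s_0^2}{C}\Big). \tag{17}
$$

There is $c_*>0$ such that, for every $m\in(2,\infty)$ and $\eta>0$, some drift satisfying (14) produces $|\tilde x_3|\ge c_*$ at a finite time. Up to that time the root of (10) is simple, with $B(\hat s)-\beta\ge c_*$.

*Proof.* *Step 1: a destabilizing estimate.* Equation (10) can be written as

$$
\ln(E-h(\hat s))-\beta\ln\hat s=\ln(E-x_1)-\beta\ln i_{fc}.
$$

For $\theta=\theta_0$ and fixed $\beta$, its linearization is $\delta\hat s=-k\,\delta i_{fc}$, where $k:=(\beta-b_0)/(B_0-\beta)$. By (6) and (7), the $(x,x_c)$ block of $A(\theta_0,\beta)$ has characteristic polynomial

$$
\chi_0(\sigma)+k\,\frac{(x_3^\star)^2}{L\tau}(K_P\sigma+K_I)(\sigma+2G/C).
$$

Here $\chi_0$ is the monic quartic obtained for $\beta=b_0$. By the trace formula, its cubic coefficient is the right side of (17) plus $G/C$.

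As $\beta\uparrow B_0$, we have $k\to\infty$. Two roots tend to $-K_I/K_P$ and $-2G/C$. The product of the other two tends to $+\infty$, and their sum tends to the left side of (17) minus its right side. We can thus fix $\beta_u\in(b_0,B_0)$ for which there is a nonreal eigenvalue with positive real part.

Its eigenvector has $\delta x_3\ne0$. Otherwise (5) would give $\delta i_{fc}=0$, since $N$ has only real roots. Then $\delta x$, $\delta x_c$, $\delta q_1$ and $\delta q_2$ would all vanish.

*Step 2: an escaping orbit.* For $\theta\equiv\theta_0$, the adaptive loop has Jacobian $\operatorname{diag}(A(\theta_0,\beta_u),0)$ at $(z_0,\beta_u)$. We use the unstable manifold theorem, which does not require hyperbolicity [11]. It provides a local manifold, tangent to the unstable subspace, whose orbits converge to the equilibrium uniformly exponentially in backward time.

By Step 1, $\tilde x_3$ does not vanish identically on this manifold near the equilibrium. We can therefore fix an orbit $(z^\circ(t),\beta^\circ(t))$, $t\le0$, on it with $\tilde x_3^\circ(0)\neq0$, inside as small a neighborhood of the equilibrium as needed below. Let $s^\circ(t)$ be its reference. The orbit also solves $\Sigma'$ and (9) with input $s^\circ$, and $\Lambda\equiv\ell_0$ along it.

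*Step 3: steering to the orbit.* Apply (15), with $\alpha$ so small that $B_{\min}>(\beta_u+B_0)/2$. By Step 1 of the previous proof, $\beta$ reaches $\beta_u$ within time $O(\varepsilon^{-2})$. At the next zero of $\sin\varepsilon t$,

$$
s=s_0,\qquad z=z_0+O(\varepsilon),\qquad \beta=\beta_u+O(\varepsilon).
$$

Choose $t_2=O(\ln(1/\varepsilon))$ so that $(z^\circ,\beta^\circ,s^\circ)(-t_2)$ is within $\varepsilon$ of $(z_0,\beta_u,s_0)$. Relabel the present time as $-t_2$, and continue with

$$
s(t)=s^\circ(t)+[s_0-s^\circ(-t_2)]e^{-(t+t_2)},\qquad -t_2\le t\le0 .
$$

*Step 4: following the orbit.* Let $\Delta$ denote the difference between this solution and the orbit. The vector field $f$ of $\Sigma'$ vanishes on the line $\{z=z_0,\ s=s_0\}$, and the right side of (9) vanishes there to second order. Hence $f_\beta$ and the gradient of the right side of (9) are $O(|z-z_0|+|s-s_0|)$.

Near $(z_0,s_0,\beta_u)$, the matrix $f_z$ is close to a fixed Hurwitz matrix, by Lemma 1(a). Let $M$ be the Lyapunov matrix of the latter, and put

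$$
n:=(\Delta z^\top M\Delta z)^{1/2}+|\Delta\beta|,\qquad \omega:=|z^\circ-z_0|+|s^\circ-s_0|+|\Delta s|.
$$

While $n$ is small, the mean value theorem gives, almost everywhere,

$$
\dot n\le-c|\Delta z|+O\big((\omega+|\Delta z|)n\big)+O(|\Delta s|)\le O(\omega n)+O(|\Delta s|).
$$

Now $n(-t_2)=O(\varepsilon)$, $\int|\Delta s|\le\varepsilon$, and $\int\omega$ is bounded independently of $\varepsilon$. Gronwall's inequality yields $n=O(\varepsilon)$ on all of $[-t_2,0]$.

Thus $\tilde x_3(0)=\tilde x_3^\circ(0)+O(\varepsilon)$, and $B(s)-\beta$ is bounded away from zero in both phases. This gives a constant $c_*$ that does not depend on $m$ or $\eta$.

Finally, put $\ell:=\Lambda(z,s,\beta)$, and keep it constant after the final time. By Lemma 1(b), the trajectory solves the adaptive loop for this drift. In the second phase, $\ell-\ell_0$ and $\dot\ell$ are smooth functions of $(z,\beta,s,\dot s)$ that vanish along the orbit, so both are $O(\varepsilon)$. Condition (14) follows as in Proposition 2. ∎

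**Remark 1.** The exponent estimator is responsible for both failures. If $\gamma=0$, Lemma 2(a) gives $\tilde x_3=O(\nu)$ for all time and all drifts in $\mathcal D(\rho,\nu)$, provided $\rho$ and $\nu$ are small.

### C. A bound for every design

We now allow any controller and any estimator. By (5), the linearized map from $\tilde x_3$ to $\dot\zeta$ has transfer function

$$
\frac{Cx_3^\star}{L\tau s_0^2}\,\frac{\sigma(\sigma+2G/C)}{N(\sigma)} .
$$

On bounded signals it acts as a noncausal convolution, as in stable inversion [12]. Partial fractions give its kernel

$$
\mathcal K(t)=\frac{Cx_3^\star}{L\tau s_0^2}\left[-\delta_0(t)+\frac{\sigma_+(\sigma_++2G/C)}{\sigma_++\sigma_-}e^{\sigma_+t}\mathbf 1_{t<0}+\frac{\sigma_-(\sigma_--2G/C)}{\sigma_++\sigma_-}e^{-\sigma_-t}\mathbf 1_{t>0}\right],
$$

where $\delta_0$ is the Dirac measure. The total variation of this measure is

$$
\Gamma:=\frac{2Cx_3^\star}{L\tau s_0^2}\cdot\frac{\sigma_++\max\{\sigma_-,\,2G/C\}}{\sigma_++\sigma_-}. \tag{18}
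$$

**Lemma 3.** There are $\rho_x,\rho_0,c_0>0$ with the following property. Consider a solution of (1)–(2) on $[0,\infty)$, for any input and any $\theta\in\mathcal D(\rho_0,\nu)$, such that $|x-x^0|\le\rho_x$ and $\limsup|\tilde x_3|\le\varepsilon_v$. Then $|\zeta|\le1$, and

(a) $\limsup|x-\bar x(s(\theta))|\le c_0(\varepsilon_v+\nu)$;

(b) if $\theta\equiv\theta_0$, then $\limsup|\dot\zeta|\le\Gamma\varepsilon_v(1+c_0\varepsilon_v)$.

*Proof.* The bound on $\zeta$ holds for small $\rho_x$ and $\rho_0$. The energy $H:=\frac12(Lx_2^2+Cx_3^2)$ satisfies $\dot H=x_1x_2-rx_2^2-Gx_3^2$. Near $x^0$, the current $x_2$ is a smooth function of $(H,x_3)$. So $(x_1,H)$ obeys a smooth equation driven by $(\tilde x_3,\theta)$, in which $u$ does not appear.

Let $\xi$ be the deviation of $(x_1,H)$ from its value at $\bar x(s(\theta))$. Then

$$
\dot\xi=A_0\xi+g,\qquad |g|\le O(\rho_x+\rho_0)|\xi|+O(|\tilde x_3|+\nu),
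$$

where, by (5), $A_0$ has eigenvalues $\sigma_+$ and $-\sigma_-$.

Solve the stable component forward in time. Since $\xi$ is bounded, the unstable component is obtained by integrating backward from infinity. This expresses $\xi$ as the convolution of $g$ with an integrable kernel, plus a decaying term. Hence $\limsup|\xi|\le c\limsup|g|$. For small $\rho_x$ and $\rho_0$, the term containing $|\xi|$ can be absorbed on the left, which proves (a).

If $\theta\equiv\theta_0$, then (a) holds with $\nu=0$, and $g$ is linear in $\tilde x_3$ up to $O(|\xi|^2+\tilde x_3^2)$. Also, $\dot\zeta=-\dot x_1/[b_0(E-x_1)]$ is a smooth function of $(\xi,\tilde x_3)$ that vanishes at zero. The same representation therefore gives

$$
\dot\zeta=\mathcal K*\tilde x_3+O(\varepsilon_v^2)+o(1)\qquad(t\to\infty),
$$

with $\tilde x_3$ extended by zero to $t<0$. This proves (b). ∎

Part (a) shows that the bias found above lies in the data themselves.

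**Corollary 1.** In Lemma 3, let $\theta\in\mathcal D(\rho,\nu)$ with $\rho\le\rho_0$ and $\nu>0$. Take two sufficiently late measurements whose values of $\zeta$ differ by $\Delta\zeta\ne0$. The curve of the form (2) through them has exponent

$$
B_0+O\Big(\rho+\frac{\varepsilon_v+\nu}{|\Delta\zeta|}\Big).
$$

*Proof.* By Lemma 3(a), the points $(\zeta,\ln(E-x_1))$ eventually lie within $O(\varepsilon_v+\nu)$ of $(\ln(s/s_0),\ln(E-h(s)))$, where $s=s(\theta)=s_0+O(\rho)$. Now apply (3) and the mean value theorem. ∎

A *design* is a causal map from the history of $(x,i_{fc})$ to an input $u$ and an estimate $\hat b$. It may use $\theta_0$ and all converter parameters. For $\rho\le\rho_0$, we say that it *achieves* $(\varepsilon_v,\varepsilon_b)$ on $\mathcal D(\rho,\nu)$ if, for each drift in this class, the closed loop has a solution on $[0,\infty)$ starting at $x^0$, and every such solution satisfies

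$$
|x-x^0|\le\rho_x,\qquad \limsup|\tilde x_3|\le\varepsilon_v,\qquad \limsup|\hat b-b|\le\varepsilon_b .
$$

The constant guess $\hat b\equiv b_0$ already has error at most $\rho$.

**Proposition 4 (Regulation against identification).** Let $\nu>0$, and let $\Gamma$ be given by (18).

(i) If a design achieves $(\varepsilon_v,\varepsilon_b)$ on $\mathcal D(\rho,\nu)$, with $0<\rho\le\rho_0$, then

$$
\varepsilon_b\ge\min\Big\{\rho,\ \frac{\nu}{\Gamma\varepsilon_v(1+c_0\varepsilon_v)}\Big\}. \tag{19}
$$

For $\varepsilon_v=0$, this reads $\varepsilon_b\ge\rho$.

(ii) For every $\kappa>0$ and every sufficiently small $\rho>0$, each pair $(\varepsilon_v,\varepsilon_b)\in(0,\rho]^2$ with $\Gamma\varepsilon_v\varepsilon_b\ge(1+\kappa)\nu$ is achieved on $\mathcal D(\rho,\nu)$ by some design.

*Proof.* (i) Run the design with $\theta\equiv\theta_0$, and let $\zeta(t)$ be the resulting signal. Take any $d>0$ smaller than the right side of (19). By Lemma 3(b), there are $t_0$ and $\nu'\in(0,\nu)$ such that $d|\dot\zeta|\le\nu-\nu'$ for $t\ge t_0$.

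Let $v(t)$ be zero until $t_0$, then rise with slope $\nu'$ to the value $d$, and stay there. Define

$$
b^\pm:=b_0\pm v,\qquad \ell^\pm:=\ell_0\mp v\zeta .
$$

Since $|\zeta|\le1$, both drifts have amplitude at most $d<\rho$. They also satisfy $|\dot b^\pm|\le\nu$ and $|\dot\ell^\pm|\le\nu'+(\nu-\nu')=\nu$. So both belong to $\mathcal D(\rho,\nu)$.

Because $\ell^\pm+b^\pm\zeta=\ell_0+b_0\zeta$, the nominal trajectory is a closed-loop solution for each of them, with the same estimate $\hat b$. Eventually $b^+-b^-=2d$. Hence $\varepsilon_b\ge d$, which proves (19).

(ii) *The probing signal.* Fix $\kappa'\in(0,1)$ with $(1+\kappa)(1-\kappa')^2>1$. There is a continuous, compactly supported function, bounded by one, whose convolution with $\mathcal K$ exceeds $(1-\kappa')\Gamma$ at time zero. Repeat it with a long period $T_0$ and take a Fejér mean of high order. This gives a trigonometric polynomial $\psi$ and a time $t_0\in(0,T_0)$ such that

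$$
|\psi|\le1,\qquad \mathcal K*\psi\ge(1-\kappa')\Gamma\ \text{ on }[0,t_0].
$$

*The controller.* Use (7) and (10) with $\beta$ frozen at $b_0$. Replace $y$ by $y+\alpha\psi_1(t)$ in both equations of (7), where $\alpha:=(1-\kappa')\varepsilon_v$. By (6), the nominal linearized transfer function from the added signal to $\delta x_3$ is

$$
\frac{s_0(K_P\sigma+K_I)N(\sigma)}{C\chi_0(\sigma)} .
$$

It is stable and has no imaginary zeros. We can thus choose the trigonometric polynomial $\psi_1$ so that its periodic response is $\delta x_3=\psi$. Let $e_\psi$ be the corresponding periodic state response.

The hypotheses give $\alpha\le\rho$ and $\nu=O(\rho\alpha)$. The equation for $e=z-\bar z(s(\theta))$ differs from its nominal, Hurwitz linearization by

$$
O\big(|e|^2+(\rho+\alpha)|e|+\rho\alpha+\nu\big).
$$

For small $\rho$, variation of constants gives first $e=O(\alpha)$, and then $e=\alpha e_\psi+O(\rho\alpha)$ for large $t$. In particular, $|x-x^0|\le\rho_x$ and

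$$
\limsup|\tilde x_3|\le\alpha(1+O(\rho))\le\varepsilon_v .
$$

Differentiating (4) gives $b\dot\zeta=-\dot x_1/(E-x_1)-\dot\ell-\dot b\zeta$. The first term on the right is a smooth function of $(x,\theta)$ that vanishes at $x=\bar x(s(\theta))$. So, for large $t$,

$$
\dot\zeta=\alpha\,\mathcal K*\psi+O(\rho\alpha). \tag{20}
$$

*The estimator.* Let $\Delta$ now denote the increment over the window $[jT_0,jT_0+t_0]$, for $j=0,1,\dots$. At the end of each window set

$$
\hat b:=\frac{\Delta\ln(E-x_1)}{\Delta\zeta},
$$

and hold this value for one period. Use $b_0$ before the first update and whenever $\Delta\zeta=0$. By (4),

$$
\Delta\ln(E-x_1)=b(jT_0+t_0)\,\Delta\zeta+\Delta\ell+\zeta(jT_0)\,\Delta b .
$$

Here $|\Delta\ell|,|\Delta b|\le\nu t_0$ and $\zeta=O(\rho)$. By (20), $\Delta\zeta\ge\alpha\Gamma t_0(1-\kappa'-O(\rho))$ for large $j$. While the estimate is held, $b$ moves by at most $\nu T_0$. Therefore

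$$
\limsup|\hat b-b|\le\frac{\nu(1+O(\rho))}{(1-\kappa')^2\Gamma\varepsilon_v}+\nu T_0\le\varepsilon_b\left[\frac{1+O(\rho)}{(1+\kappa)(1-\kappa')^2}+\Gamma T_0\rho\right].
$$

The bracket is less than one for small $\rho$. ∎

## IV. Values for the reported test bench

This section only evaluates formulas with data from [1]. No new experiment or simulation is reported.

At the reported point $x_1=33.32$ V and $x_2=7.11$ A, with $E=38.84$ V and the estimated $r=0.542\ \Omega$, formula (3) gives $B_0\approx4.6$. The reported exponent is about $0.865$.

For a small drift of $\ell$ alone, $d\ln s/dt\approx\dot\ell/(B_0-b_0)$. Take $\gamma=3$ and a root-mean-square rate $\dot\ell$ of $0.01\ \mathrm s^{-1}$. The leading term of (12) then raises the estimate initially by about $0.3$ per hour. The experiments in [1] last about a minute each and pulse the load or the setpoint at 1 Hz, so they do not test this regime.

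With the gains and nominal components of [1, Table I], the left and right sides of (17) are about $1.5\times10^4\ \mathrm s^{-1}$ and $1.6\times10^3\ \mathrm s^{-1}$. Proposition 3 thus applies to that nominal model. With the much larger resistance estimated online, the two sides nearly coincide, so we draw no conclusion about bursts on the physical bench.

## V. Conclusions

Near a low-current operating point, and starting from exact estimates, the adaptive PI-PBC of [1] tolerates small, slow drifts whose rate is small in $\mathcal L_2$. No choice of positive gains extends this to $\mathcal L_m$ with $m>2$. The drifts that cause the two failures are specially constructed. The bias behind them appears under every small, sufficiently slow, smooth periodic drift that moves the operating point.

Other designs can avoid these failures, but Proposition 4 limits them too. Among designs that remain near the operating point, exact regulation allows no improvement on the prior bound for the exponent. At a fixed drift amplitude, the two errors cannot both be $o(\sqrt\nu)$. A PI-PBC with a frozen exponent, a periodic probe and a separate estimator approaches the boundary $\Gamma\varepsilon_v\varepsilon_b=\nu$ as the drift amplitude and the errors tend to zero. The corresponding boundary with sensor noise, or with large drifts, remains open.
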